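# A CHARACTERIZATION OF ZERO DUALITY GAPS IN COUNTABLY INFINITE MONOTROPIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotropic program minimizes a separable convex function over a subspace. Rockafellar proved that a feasible finite-dimensional program of this kind has no duality gap, without any constraint qualification. With countably many variables, the outcome depends on the subspace. This paper characterizes the closed subspaces $S$ of the space of real sequences for which gaps cannot occur. Consider all programs over $S$, with closed proper convex costs, whose primal and dual objectives are each finite at some feasible point. They all have zero duality gap if and only if the sign vectors of $S$ form a closed set, or equivalently, Minty's painting lemma holds for $S$. In that case, finite-dimensional approximations converge in value. Otherwise, a linear program over $S$ already has a gap. An exact condition is also obtained when prescribed variables are required to be bounded above or below. The main tool is a uniform boundedness principle for elementary vectors, which takes the place of conformal decomposition. As an application, flow problems with nonnegative closed convex costs on locally finite networks with arbitrary gains have no duality gap whenever some feasible flow has finite cost. Arc capacities are not needed.

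**Key words.** monotropic programming, infinite dimensional optimization, duality, painting lemma, elementary vectors

**AMS subject classifications.** 90C25, 90C46, 90C48, 90C35, 52C40

## 1. Introduction

Let $L$ be a subspace of $\mathbb R^n$, and let $c_1,\dots,c_n$ be closed proper convex functions on $\mathbb R$. Bounds on a variable are expressed by letting its cost equal $+\infty$ outside an interval. Rockafellar's duality theorem ([17], Section 11D in [18]) states that

$$
\inf_{x\in L}\ \sum_{j=1}^n c_j(x_j)=\sup_{\lambda\in L^\perp}\ \sum_{j=1}^n\ \inf_{t\in\mathbb R}\big(c_j(t)-\lambda_jt\big) \tag{1}
$$

whenever the left side is not $+\infty$. No interior point or compactness assumption is required. The theory behind (1) is combinatorial. It rests on Minty's painting lemma [11, 12], and on the decomposition of a vector into sign-compatible vectors of minimal support [16]. Extensions to finitely many vector-valued blocks appear in [1, 2].

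Infinite-horizon planning leads to the same model with countably many variables. Here gaps do occur, since the model contains countable semi-infinite linear programs [8]. Romeijn, Smith, and Bean [19] obtained duality results for countably infinite linear programs (CILPs) by passing to the limit in finite-dimensional approximations. This planning horizon method was applied to convex flows in [13]. Ghate [6] developed it for monotropic programs over a closed subspace of $\mathbb R^{\mathbb N}$. He proved that there is no gap when every variable lies in a compact interval and the costs are continuous and nonnegative with summable maxima. Burachik and Majeed [4] proved strong duality under a closedness constraint qualification. Luc and Volle [10] gave necessary and sufficient conditions for strong duality in an individual infinite monotropic program, as well as zero gap results based on truncation. For a fixed semi-infinite system of inequalities, Duffin, Jeroslow, and Karlovitz [5] characterized strong duality for all linear objectives.

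The conditions in these results involve the costs or the bounds of the problem at hand. The distinctive feature of (1) is that neither needs to be examined, beyond feasibility. This paper determines exactly which closed subspaces of $\mathbb R^{\mathbb N}$ retain this feature, for programs whose primal and dual objectives are each finite somewhere. The answer is that *the set of sign vectors of the subspace must be closed*. Equivalently, the painting lemma must hold. Thus, although a gap is a quantitative phenomenon, its possibility is decided by signs alone.

Infinite versions of the painting lemma have been studied in the theory of oriented matroids; see Hochstättler and Kaspar [7] and Bowler and Joó [3]. The latter paper records Kaspar's example in which such a lemma fails, and proves the lemma for finitary binary oriented matroids. The difficulty here is to pass from signs to magnitudes. The painting lemma supplies a direction of improvement, but with infinitely many bounds there may be no positive feasible step in that direction. Moreover, conformal decomposition can fail even when the sign vectors form a closed set (Example 8).

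The remaining sections proceed as follows. Section 2 states the primal and dual problems and the hypotheses on them. Section 3 gives weak duality and relates the painting lemma to sign vectors (Proposition 6). Section 4 contains the main technical result (Theorem 13): a lower semicontinuous seminorm that is finite on the elementary vectors is finite on every vector that cannot be conformally decomposed. Its proof combines the classical gliding hump and Baire category methods with matroid connectivity. Section 5 uses this result to show that limits of planning horizon solutions, which may have infinite coordinates, can be approximated by feasible solutions. The characterization follows, first with prescribed directions of boundedness (Theorem 17) and then with none (Theorem 18). Section 6 translates it to linear equality constraints and CILPs. Section 7 verifies the condition for all locally finite networks with gains. The results concern equality of optimal values; attainment is not asserted.

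## 2. Problem formulation

All product spaces carry the product topology unless stated otherwise, and $[n]\triangleq\{1,\dots,n\}$. Throughout, $S$ is a closed subspace of $\mathbb R^{\mathbb N}$. For each $j\in\mathbb N$, the cost $c_j:\mathbb R\to(-\infty,+\infty]$ is proper, convex, and closed (that is, lower semicontinuous). Define

$$
\phi_j(\lambda_j)\triangleq\inf_{t\in\mathbb R}\big(c_j(t)-\lambda_jt\big),
$$

$$
S^\perp\triangleq\Big\{\lambda\in\mathbb R^{\mathbb N}\ \Big|\ \sum_j|\lambda_jx_j|<\infty\text{ and }\sum_j\lambda_jx_j=0\text{ for all }x\in S\Big\}.
$$

The finitely supported members of $S^\perp$ form the subspace $S_0^\perp$. The primal and dual problems are

$$
(P)\quad V\triangleq\inf_{x\in S}C(x),\qquad C(x)\triangleq\sum_{j\in\mathbb N}c_j(x_j),
$$

$$
(D)\quad W\triangleq\sup_{\lambda\in S^\perp}\phi(\lambda),\qquad \phi(\lambda)\triangleq\sum_{j\in\mathbb N}\phi_j(\lambda_j).
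$$

This is the dual in [6], without the summability requirement there that refers to bounds on the variables. Assume that

**H1.** there is an $x^0\in S$ with $\sum_j|c_j(x^0_j)|<\infty$; and

**H2.** there is a $\lambda^0\in S^\perp$ with $\sum_j|\phi_j(\lambda^0_j)|<\infty$.

For nonnegative costs, H1 implies H2 with $\lambda^0=0$. The inequality

$$
\phi_j(\lambda_j)+\lambda_jx_j\le c_j(x_j) \tag{2}
$$

shows that, under H1 and H2, $C$ is well-defined on $S$ with values in $(-\infty,+\infty]$, and $\phi$ is well-defined on $S^\perp$ with values in $[-\infty,+\infty)$.

In many models, certain variables are known to be bounded on one or both sides. To use this information, fix a set $U\subseteq\mathbb N\times\{-1,1\}$ of unrestricted directions, and consider the further hypothesis

**H3.** for every $(j,s)\notin U$, we have $c_j(st)-\lambda_j^0st\to+\infty$ as $t\to+\infty$.

This holds for $(j,s)$ if the domain of $c_j$ is bounded in direction $s$. It imposes nothing when $U=\mathbb N\times\{-1,1\}$.

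Some notation is needed for a general closed subspace $Y\subseteq\mathbb R^E$, where $E$ is countable. Let $a_k$ be the functional $y\mapsto y_k$ on $Y$, and let $Y'$ be the linear span of these functionals. For $A,Z\subseteq E$, write $y|_A$ for the restriction of $y$ to $A$, and let

$$
\pi_AY\triangleq\{y|_A\mid y\in Y\},\qquad Y_Z\triangleq\{y\in Y\mid y|_Z=0\},\qquad Y[A]\triangleq Y_{E\setminus A}.
$$

**Lemma 1.** *A vector belongs to $Y$ if and only if its coordinates satisfy every finite linear relation satisfied by the $a_k$. Every linear functional on $Y'$ is evaluation at a unique point of $Y$. Moreover:*

*(a) the coordinates corresponding to a linearly independent family of $a_k$ can be prescribed arbitrarily;*

*(b) $\pi_AY$ is closed for every $A$;*

*(c) some $y\in Y_Z$ has $y_i=1$ if and only if $a_i\notin\operatorname{span}\{a_k\mid k\in Z\}$.*

*Proof.* A vector satisfying all the relations agrees with a member of $Y$ on each finite set, and hence belongs to the closed set $Y$. For a linear functional $h$ on $Y'$, apply this to $(h(a_k))_{k\in E}$. Parts (a) and (c) follow by extending linear functionals to $Y'$. A limit point of $\pi_AY$ defines a linear functional on $\operatorname{span}\{a_k\mid k\in A\}$, and extending it proves (b). $\square$

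## 3. Weak duality and sign vectors

Define the planning horizon values

$$
V_n\triangleq\inf_{x\in\pi_{[n]}S}\ \sum_{j\le n}\big(c_j(x_j)-\lambda^0_jx_j\big)+\sum_{j>n}\phi_j(\lambda_j^0).
$$

When $\lambda^0=0$, these are the values of the projected problems in [6], up to a term that tends to zero.

**Proposition 2 (Weak duality).** *Under H1 and H2,*

$$
V_n=\sup\{\phi(\lambda^0+\mu)\mid \mu\in S_0^\perp,\ \operatorname{supp}\mu\subseteq[n]\}, \tag{3}
$$

*and $V_1\le V_2\le\dots\le W\le V$.*

*Proof.* The problem defining $V_n$ is feasible by H1, so (3) is an instance of (1). Summing (2) gives $W\le V$. The other inequalities follow from (3). $\square$

Let

$$
\Sigma\triangleq\{\operatorname{sign}x\mid x\in S\}\subseteq\{-1,0,1\}^{\mathbb N},
$$

where signs are taken coordinatewise. Its closure $\overline\Sigma$ consists of the sign vectors that agree with a member of $\Sigma$ on each finite set. A vector $x$ *conforms* to a sign vector $\rho$ if $\operatorname{sign}x_j\in\{0,\rho_j\}$ for every $j$.

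**Lemma 3.** *Suppose that, for every $i\in\operatorname{supp}\rho$, some $x^i\in S$ conforms to $\rho$ and has $x^i_i\ne0$. Then $\rho\in\Sigma$.*

*Proof.* Choose $\epsilon_i>0$ with $\epsilon_i|x^i_j|\le2^{-i}$ for $j\le i$. The series $\sum_i\epsilon_ix^i$ converges to a member of $S$ with sign vector $\rho$. $\square$

**Lemma 4.** *Let $\tau\in\overline\Sigma$ and $\lambda\in S^\perp$. If $\tau_j\lambda_j\ge0$ for all $j$, then $\tau_j\lambda_j=0$ for all $j$.*

*Proof.* The functionals $a_j$ on $S$ with $\lambda_j\neq0$ span a finite-dimensional space. Otherwise, Lemma 1(a) would give an $x\in S$ with $\lambda_jx_j=1$ infinitely often. In this finite-dimensional space, $\sum_j\lambda_ja_j=0$.

Suppose $\tau_i\lambda_i>0$. Let $K$ be the convex cone generated by the $\lambda_ja_j$ with $j\ne i$, and let $v\triangleq-\lambda_ia_i=\sum_{j\ne i}\lambda_ja_j$. Then $v\in\operatorname{span}K$. If $v\notin K$, finite-dimensional separation gives a nonzero linear functional $h$ on $\operatorname{span}K$ with $h\le0$ on $K$ and $h(v)\ge0$. The series for $v$ then forces $h$ to vanish on every generator of $K$, which is impossible.

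Hence $\lambda_ia_i+\sum_{j\in F}t_j\lambda_ja_j=0$ for a finite set $F$ and numbers $t_j\ge0$. But the left side is positive at any $x\in S$ whose signs agree with $\tau$ on $F\cup\{i\}$. $\square$

**Definition 5 (Painting property).** The subspace $S$ has the *painting property* if, for every partition of $\mathbb N$ into possibly empty sets $N_+,N_-,N_0,N_*$ and every $i\in N_+$, one of the following holds:

1. Some $x\in S$ has $x_i>0$, with $x\ge0$ on $N_+$, $x\le0$ on $N_-$, and $x=0$ on $N_0$.
2. Some $\lambda\in S_0^\perp$ has $\lambda_i>0$, with $\lambda\ge0$ on $N_+$, $\lambda\le0$ on $N_-$, and $\lambda=0$ on $N_*$.

The alternatives exclude each other by orthogonality. The painting lemma, a form of Farkas' lemma, says that every subspace of $\mathbb R^n$ has the corresponding property [12, 16].

**Proposition 6.** *The subspace $S$ has the painting property if and only if $\Sigma$ is closed.*

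*Proof.* Suppose $\Sigma$ is closed and alternative 2 fails. For $n\ge i$, the painting lemma for $\pi_{[n]}S$ gives an $x^n\in S$ that satisfies the requirements of alternative 1 on $[n]$. By compactness, the vectors $\operatorname{sign}x^n$ have a cluster point in $\Sigma$. Any vector of $S$ with these signs satisfies alternative 1.

Conversely, suppose the painting property holds, and let $\tau\in\overline\Sigma$ and $i\in\operatorname{supp}\tau$. Partition $\mathbb N$ according to the signs of $\tau_i\tau$, with $N_*=\emptyset$. Lemma 4 rules out alternative 2. Thus some $x\in S$ conforms to $\tau$ and has $x_i\ne0$. Lemma 3 gives $\tau\in\Sigma$. $\square$

## 4. Uniform boundedness for elementary vectors

In this section, $Y$ is an arbitrary closed subspace of $\mathbb R^E$, with $E$ countable. Write $z\sqsubseteq y$ if each $z_k$ lies in the closed interval with endpoints $0$ and $y_k$.

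**Definition 7.** A nonzero $e\in Y$ is *elementary* if $Y[\operatorname{supp}e]=\mathbb Re$. A nonzero $y\in Y$ is *rigid* if every $z\in Y$ with $|z|\le|y|$ coordinatewise is a multiple of $y$. For $F\subseteq E$, a vector $z\in Y$ is *$F$-determined* if $Y[\operatorname{supp}z]\cap Y_F=\{0\}$.

The elementary vectors of $Y_Z$ are exactly the elementary vectors of $Y$ that lie in $Y_Z$. If $E$ is finite, the conformal decomposition theorem [16] says that every $y\in Y$ is a finite sum of elementary vectors $e\sqsubseteq y$. Rigid and elementary vectors then coincide. This is false for infinite $E$.

**Example 8.** Let $Y$ consist of the vectors

$$
\big(s,\ t,\ (t-(1+1/k)s)_{k\in\mathbb N}\big),\qquad s,t\in\mathbb R,
$$

and let $y$ correspond to $s=t=1$. If $|z|\le|y|$, then the parameters of $z$ satisfy $|t-(1+1/k)s|\le1/k$ for all $k$, so $s=t$. Hence $y$ is rigid. It has full support, so it is not elementary, and no elementary vector $e$ satisfies $e\sqsubseteq y$. Yet the sign vectors of $Y$ form a closed set, since their only accumulation points are $\pm\operatorname{sign}y$.

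**Lemma 9.** *(a) A vector $e\in Y$ with $e_i\neq0$ is elementary if and only if $a_i$ and the $a_k$ with $e_k=0$ span $Y'$. If $a_i\ne0$ on $Y_Z$, then $Y_Z$ contains an elementary vector with $e_i=1$.*

*(b) Suppose $z$ is $F$-determined. There is a set $J\subseteq E\setminus F$ such that $z\in Y_J$ and restriction to $F$ is a bijection $Y_J\to\pi_FY$. Its inverse is linear and continuous, and maps elementary vectors of $\pi_FY$ to elementary vectors of $Y$.*

*Proof.* By Lemma 1, $z$ is $F$-determined exactly when $Y'$ is spanned by the $a_k$ with $k\in F$ or $z_k=0$. A vector with $e_i\ne0$ is elementary exactly when it is $\{i\}$-determined. This gives the first claim in (a). For the second, extend a maximal independent subfamily of $(a_k)_{k\in Z}$, together with $a_i$, to a basis of $Y'$ made of coordinate functionals. Prescribe the value one for $a_i$ and zero for the rest of the basis.

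For (b), choose $J$ among the zeros of $z$ so that $(a_k)_{k\in J}$ is a basis of $Y'$ modulo $\operatorname{span}\{a_k\mid k\in F\}$. Bijectivity follows from Lemma 1. On $Y_J$, every coordinate is a finite linear combination of coordinates in $F$, which gives continuity. Finally, suppose $w\in Y_J$ and $w|_F$ is elementary. Any $w'\in Y[\operatorname{supp}w]$ lies in $Y_J$, and $w'|_F$ is a multiple of $w|_F$. Hence $w'$ is a multiple of $w$. $\square$

Part (b) always applies to $z=0$. In particular, every elementary vector of a projection extends to an elementary vector of $Y$.

**Lemma 10.** *A rigid vector $y$ with $y_i=1$ is the limit of a sequence of elementary vectors whose $i$th coordinates equal one.*

*Proof.* Fix a finite set $F\ni i$ and $\epsilon>0$. There is a finite $G\supseteq F$ such that every $u\in\pi_GY$ with $|u|\le|y|$ on $G$ satisfies

$$
|u_j-u_iy_j|<\frac{\epsilon}{2\,\#F},\qquad j\in F. \tag{4}
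$$

Otherwise, a diagonal subsequence of counterexamples, along sets $G$ increasing to $E$, would produce a $z\in Y$ with $|z|\le|y|$ that is not a multiple of $y$.

Write $y|_G=\sum_ru^r$ as a conformal sum of elementary vectors of $\pi_GY$. Inequality (4) applies to the sum of any subfamily. For each $j\in F$, split the terms according to the sign of $u^r_j-u^r_iy_j$, and apply (4) to both parts. Adding over $j$ gives

$$
\sum_r\sum_{j\in F}|u^r_j-u^r_iy_j|<\epsilon=\epsilon\sum_ru^r_i.
$$

For some $r$, therefore, $u^r_i>0$ and $\sum_{j\in F}|u^r_j/u^r_i-y_j|<\epsilon$. Extend $u^r/u^r_i$ by Lemma 9(b). $\square$

A *seminorm* below is a map $p:Y\to[0,+\infty]$ that is subadditive and satisfies $p(0)=0$ and $p(ty)=|t|p(y)$ for $t\ne0$. It may take the value $+\infty$, and the set on which it is finite is a subspace. Call $p$ *admissible* if it is lower semicontinuous and finite at every elementary vector of $Y$. Its restriction to any $Y_Z$ is then admissible as well.

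The next proof is a gliding hump argument.

**Lemma 11.** *Let $p$ be admissible, let $Z_0$ be finite, and suppose $a_i\neq0$ on $Y_{Z_0}$. There is a finite $Z\supseteq Z_0$ such that $a_i\ne0$ on $Y_Z$ and $p$ is bounded on the elementary vectors $e\in Y_Z$ with $e_i=1$.*

*Proof.* Suppose not. Given a finite $Z_n\supseteq Z_0$ with $a_i\ne0$ on $Y_{Z_n}$, choose an elementary $e^n\in Y_{Z_n}$ with $e^n_i=1$ and $p(e^n)>n$. By lower semicontinuity, there is a finite $F_n$ such that $p(z)>n$ whenever $z\in Y$ agrees with $e^n$ on $F_n$. Choose the sets $F_n$ so that their union is $E$.

By Lemma 9(a), there is a finite set $Z_{n+1}\supseteq Z_n$ of zeros of $e^n$ such that $a_i$ and $(a_k)_{k\in Z_{n+1}}$ span every $a_j$ with $j\in F_n$. Thus every $z\in Y_{Z_{n+1}}$ with $z_i=1$ agrees with $e^n$ on $F_n$. Also, $a_i\neq0$ on $Y_{Z_{n+1}}$, so the construction continues.

Let $Z_\infty\triangleq\bigcup_nZ_n$. Linear relations are finite, so $a_i\notin\operatorname{span}\{a_k\mid k\in Z_\infty\}$. By Lemmas 1(c) and 9(a), there is an elementary $e\in Y_{Z_\infty}$ with $e_i=1$. It satisfies $p(e)>n$ for all $n$, contrary to admissibility. $\square$

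A *circuit* of $Y$ will mean a set $Q\subseteq E$ for which the family $(a_k)_{k\in Q}$ is minimally linearly dependent on $Y$. Circuits are finite, and every linear relation among the $a_k$ is a sum of relations supported on circuits. One standard fact from matroid theory is needed: being equal or lying in a common circuit is an equivalence relation on $E$ (Section 4.1 in [14]). The finite version of this fact suffices, since transitivity involves only two circuits at a time. The equivalence classes are called *components*.

**Lemma 12.** *Let $p$ be admissible, let $Z$ be finite, and suppose $a_i\ne0$ on $Y_Z$. Assume that*

1. *every $k\ne i$ with $a_k\neq0$ on $Y_Z$ lies with $i$ in a circuit of $Y_Z$; and*
2. *$p$ is bounded on the elementary vectors $e\in Y_Z$ with $e_i=1$.*

*Then $p$ is finite on the closure of the set of $(Z\cup\{i\})$-determined vectors of $Y$.*

*Proof.* Discarding redundant members of $Z$ changes neither the assumptions nor the conclusion. So assume that $(a_s)_{s\in Z}$ is independent on $Y$. For each $s\in Z$, Lemma 11 gives a finite $Z_s\supseteq Z\setminus\{s\}$ such that $a_s\ne0$ on $Y_{Z_s}$ and $p$ is bounded on the elementary $e\in Y_{Z_s}$ with $e_s=1$. Let $M$ be a common bound for these finitely many families and the family in assumption 2.

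Start with the finite set $\{i\}\cup Z\cup\bigcup_sZ_s$. For each of its members $k\ne i$ with $a_k\ne0$ on $Y_Z$, add a circuit of $Y_Z$ containing $i$ and $k$. Call the resulting finite set $G$. Every $k\in G\setminus\{i\}$ with $a_k\ne0$ on $Y_Z$ then lies with $i$ in a circuit of $Y_Z$ contained in $G$.

Call an elementary vector $u$ of $\pi_GY$ *good* if

- $u|_Z=0$ and $u_i=1$; or
- $u|_{Z_s}=0$ and $u_s=1$ for some $s\in Z$.

We claim that the good vectors span $\pi_GY$. Let $u$ be an elementary vector of $\pi_G(Y_Z)=(\pi_GY)_Z$. If $u_i\ne0$, it is a multiple of a good vector. Otherwise, choose $k$ with $u_k\ne0$ and a circuit $\{i\}\cup Q\subseteq G$ of $Y_Z$, where $k\in Q$ and $i\notin Q$. On $Y_Z$, the family $(a_q)_{q\in Q}$ is independent, and $a_i=\sum_{q\in Q}\gamma_qa_q$ with all $\gamma_q\ne0$.

The vector $u$ is $Q$-determined in $\pi_G(Y_Z)$. By Lemma 9(b), it is a linear combination of elementary vectors of $\pi_G(Y_Z)$ that extend the unit vectors of $\mathbb R^Q$. Their $i$th coordinates are the numbers $\gamma_q$, so they are multiples of good vectors. Hence the good vectors of the first kind span $(\pi_GY)_Z$. For each $s\in Z$, Lemma 9(a) provides a good vector of the second kind, and its restriction to $Z$ is the $s$th unit vector. The claim follows.

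Fix a basis $u^1,\dots,u^m$ of $\pi_GY$ made of good vectors, with coefficient functionals $\alpha_1,\dots,\alpha_m$. A $(Z\cup\{i\})$-determined vector $z$ is also $G$-determined. By Lemma 9(b), $z=\sum_r\alpha_r(z|_G)e^r$, where $e^r$ is an elementary vector of $Y$ extending $u^r$. Although $e^r$ depends on $z$, it always satisfies $p(e^r)\le M$. Therefore

$$
p(z)\le M\sum_{r=1}^m|\alpha_r(z|_G)|.
$$

The right side is continuous and $p$ is lower semicontinuous, so this inequality passes to the closure. $\square$

**Theorem 13 (Uniform boundedness).** *An admissible seminorm on $Y$ is finite at every rigid vector.*

*Proof.* Suppose not. Then, for some $i$, the set

$$
\mathcal R\triangleq\{y\in Y\mid y_i=1,\ y\text{ is rigid},\ p(y)=+\infty\}
$$

is nonempty. A generic member of $\mathcal R$ will be chosen and shown to have finite seminorm.

*Step 1: Choice of $y$.* A vector $y\in Y$ with $y_i=1$ fails to be rigid exactly when, for some $j\in E$ and $m\in\mathbb N$, there is a $z\in Y$ with

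$$
|z|\le|y|,\qquad z_i=0,\qquad |z_j|\ge1/m.
$$

Indeed, a vector $w$ that violates rigidity can be replaced by $(w-w_iy)/2$. For fixed $j$ and $m$, this is a closed condition on $y$, by a diagonal argument. Since $p$ is lower semicontinuous, $\mathcal R$ is a $G_\delta$ subset of $\mathbb R^E$.

Refine the topology of $\mathbb R$ by making $0$ an isolated point, and call the resulting product topology on $\mathbb R^E$ the *fine topology*. It is Polish, and $\mathcal R$ is still a $G_\delta$ set. Hence $\mathcal R$ is a Polish space, and so a Baire space, in the fine topology (Sections 3 and 8 in [9]).

For finite $Z\subseteq E$, let

$$
O_Z\triangleq\big\{y\in\mathcal R\ \big|\ a_i\in\operatorname{span}\{a_k\mid k\in Z\text{ or }y_k=0\}\big\}.
$$

Membership is witnessed by finitely many zeros of $y$, so $O_Z$ is finely open in $\mathcal R$. Its boundary is therefore nowhere dense. There are countably many such sets $Z$. Fix a $y\in\mathcal R$ that lies on none of these boundaries.

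*Step 2: An auxiliary subspace.* Let $X\triangleq Y[\operatorname{supp}y]$. Lemma 11, applied to $X$, gives a finite $Z$ such that $a_i\ne0$ on $X_Z$ and

$$
\sup\{p(e)\mid e\in X_Z\text{ is elementary},\ e_i=1\}<\infty. \tag{5}
$$

By Lemma 1(c), $y\notin O_Z$. By the choice of $y$, it is not in the fine closure of $O_Z$ either.

Let $\Gamma$ be the component of $i$ for the subspace $X_Z$. Since $a_k\neq0$ on $X_Z$ for every $k\in\Gamma$, the sets $\Gamma$ and $Z$ are disjoint. Let $z^\Gamma$ denote the vector that equals $z$ on $\Gamma$ and zero elsewhere. Each circuit of $X_Z$ lies inside or outside $\Gamma$, so Lemma 1 yields

$$
z\in X_Z\quad\Longrightarrow\quad z^\Gamma\in X[\Gamma]\subseteq X_Z. \tag{6}
$$

Define

$$
H\triangleq\{z\in X\mid\text{for some }M<\infty,\ |z_k|\le M|y_k|\text{ for all }k\notin\Gamma\}.
$$

This subspace contains $y$ and $X[\Gamma]$. If $z\in H\cap X_Z$, then $z-z^\Gamma$ belongs to $X$, is dominated by a multiple of $|y|$, and vanishes at $i$. It is zero because $y$ is rigid. Thus $H\cap X_Z=X[\Gamma]$. It follows that $X[\Gamma]$ has finite codimension in $H$, and hence that $H$ is closed.

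Apply Lemma 10 within $H$. It gives elementary vectors $y^n$ *of $H$* with $y^n_i=1$ and $y^n\to y$. The convergence also holds in the fine topology, because $\operatorname{supp}y^n\subseteq\operatorname{supp}y$.

*Step 3: $p(y^n)$ is finite for large $n$.* Each $y^n$ is rigid in $Y$. Indeed, if $z\in Y$ and $|z|\le|y^n|$, then $z\in H$ and $\operatorname{supp}z\subseteq\operatorname{supp}y^n$, so $z$ is a multiple of $y^n$.

Suppose $p(y^n)=+\infty$, so that $y^n\in\mathcal R$. We claim that $y^n\in O_Z$. If not, Lemma 1(c) gives a $z\in X_Z$ with $z_i=1$ and $\operatorname{supp}z\subseteq\operatorname{supp}y^n$. By (6), $z^\Gamma\in H$, and so $y^n=z^\Gamma$. Then $Y[\operatorname{supp}y^n]\subseteq X[\Gamma]\subseteq H$. This makes $y^n$ elementary in $Y$, which contradicts $p(y^n)=+\infty$ and proves the claim.

Since $y$ is outside the fine closure of $O_Z$, only finitely many $y^n$ belong to $O_Z$. Hence $p(y^n)<\infty$ for all large $n$.

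*Step 4: Passage to the limit.* Lemma 9(b), applied to $X$ with $F=\Gamma$ and $z=0$, gives a set $J\subseteq E\setminus\Gamma$ such that restriction to $\Gamma$ is a bijection $X_J\to\pi_\Gamma X$. For $z\in X$, let $Tz$ be the member of $X_J$ that agrees with $z$ on $\Gamma$. The map $T$ is linear and continuous, and it fixes every vector in $X[\Gamma]$. By (6) and the injectivity of the restriction,

$$
(X_J)_Z=X[\Gamma].
$$

Lemma 12 applies to the subspace $X_J$ with this $Z$ and $i$. Its first assumption holds because, by (6), $X[\Gamma]$ and $X_Z$ have the same circuits inside $\Gamma$. Its second assumption follows from (5).

Each $Ty^n$ is $(Z\cup\{i\})$-determined in $X_J$. To see this, let $w\in X_J$ vanish on $Z\cup\{i\}$ and satisfy $\operatorname{supp}w\subseteq\operatorname{supp}Ty^n$. Then $w\in X[\Gamma]\subseteq H$ and $\operatorname{supp}w\subseteq\operatorname{supp}y^n$. Since $w_i=0$, we get $w=0$. Lemma 12 therefore gives

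$$
p(Ty^n)<\infty\ \text{ for all }n,\qquad p(Ty)<\infty.
$$

Finally, $(I-T)H$ is finite-dimensional, because $I-T$ vanishes on $X[\Gamma]$. The vectors in $(I-T)H$ at which $p$ is finite thus form a closed subspace. By Step 3, this subspace contains $y^n-Ty^n$ for all large $n$. It therefore contains $y-Ty$. Consequently $p(y)\le p(Ty)+p(y-Ty)<\infty$, contrary to $y\in\mathcal R$. $\square$

The next corollary uses Choquet's method of caps and his representation theorem [15]. That theorem says that each point of a metrizable compact convex subset of a locally convex space is the barycenter of a Borel probability measure concentrated on the extreme points.

**Corollary 14.** *Let $p$ be admissible and $g\in Y$. There are $g^m\in Y$ with $g^m\sqsubseteq g$, $p(g^m)<\infty$, and $g^m\to g$.*

*Proof.* Assume $g\neq0$. After reversing the signs of some coordinates, assume also that $g\ge0$. Choose weights $\omega_k>0$ such that $\omega(g)=1$, where $\omega(y)\triangleq\sum_k\omega_ky_k$. The set

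$$
K\triangleq\{y\in Y\mid y\ge0,\ \omega(y)\le1\}
$$

is compact, convex, and metrizable.

A nonzero extreme point $y$ of $K$ has $\omega(y)=1$, and it is rigid. Indeed, if $z\in Y$ and $|z|\le y$, then both vectors $y\pm\frac12(z-\omega(z)y)$ lie in $K$, so $z=\omega(z)y$. By Theorem 13, $p$ is finite on all extreme points of $K$.

Let $\nu$ be a probability measure on these points with barycenter $g$. Put

$$
K_m\triangleq\{y\in K\mid p(y)\le m\},\qquad g^m\triangleq\int_{K_m}y\,d\nu(y).
$$

Since $K_m$ is compact and convex and contains zero, $g^m\in K_m$. By monotone convergence, $g^m$ increases to $g$ in every coordinate. $\square$

## 5. Exact conditions for a zero duality gap

The *composition* $\tau\circ\sigma$ of two sign vectors equals $\tau_j$ where $\tau_j\ne0$ and equals $\sigma_j$ elsewhere. Say that $\tau$ is *carried by $U$* if $(j,\tau_j)\in U$ for every $j\in\operatorname{supp}\tau$. The relevant condition on $S$ is

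$$
\tau\circ\sigma\in\Sigma\quad\text{for every }\sigma\in\Sigma\text{ and every }\tau\in\overline\Sigma\text{ carried by }U. \tag{7}
$$

Let $\widehat S$ be the closure of $S$ in the compact metrizable space $[-\infty,+\infty]^{\mathbb N}$. Since $S$ is closed, $\widehat S\cap\mathbb R^{\mathbb N}=S$. Let $\widehat S(U)$ consist of those $\xi\in\widehat S$ for which $(j,\operatorname{sign}\xi_j)\in U$ whenever $\xi_j$ is infinite. The relation $\sqsubseteq$ extends to such vectors in the obvious way.

Reversing the signs of some coordinates, in both $S$ and $U$, preserves (7). It is therefore enough to study nonnegative $\xi$.

**Lemma 15.** *Assume (7). Let $\xi\in\widehat S(U)$ be nonnegative, and put $A\triangleq\{j\mid\xi_j<\infty\}$ and $B\triangleq\mathbb N\setminus A$.*

*(a) Some $d\in S$ is zero on $A$ and strictly positive on $B$.*

*(b) For every $b\in B$, finite $F\subseteq A$, and $\epsilon>0$, there is an $\eta\in\widehat S(U)$ with $0\le\eta\le\xi$, $\eta_b<\infty$, and $\eta_j\ge\xi_j-\epsilon$ for all $j\in F$.*

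*Proof.* Let $\tau$ equal zero on $A$ and one on $B$. It is carried by $U$. To see that $\tau\in\overline\Sigma$, take $x^n\in S$ with $x^n\to\xi$, and fix $m$. Let $R$ be a linear right inverse of the restriction map $S\to\pi_{A\cap[m]}S$. The vectors $x^n|_{A\cap[m]}$ converge in a finite-dimensional space. Hence $x^n-R(x^n|_{A\cap[m]})$ has the signs of $\tau$ on $[m]$ for large $n$. Part (a) now follows from (7) with $\sigma=0$.

For (b), let $Y\triangleq\pi_AS$. By Lemma 1(b), it is closed, and so it contains $g\triangleq\xi|_A$. For $y\in Y$, define

$$
\ell(y)\triangleq\inf\{\eta_b\mid\eta\in\widehat S,\ \eta|_A=y,\ \eta|_B\ge0\}\in[0,+\infty].
$$

By compactness of $\widehat S$, a finite infimum is attained and $\ell$ is lower semicontinuous. Clearly $\ell$ is positively homogeneous and $\ell(0)=0$. It is also subadditive: addition is continuous on $(-\infty,+\infty]$, so the sum of two members of $\widehat S$ with no coordinate equal to $-\infty$ lies in $\widehat S$. Therefore

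$$
p(y)\triangleq\ell(y)+\ell(-y)
$$

is a lower semicontinuous seminorm on $Y$.

Let $e$ be elementary in $Y$, and choose $x\in S$ with $x|_A=e$. By (7), some $x'\in S$ has sign vector $\tau\circ\operatorname{sign}x$. Then $x'$ is positive on $B$. Also, $x'|_A$ has the signs of $e$, so it is a positive multiple of $e$. Thus $\ell(e)<\infty$. The same holds for $-e$, and hence $p$ is admissible.

Corollary 14 gives a $g'\in Y$ with $0\le g'\le g$, $\ell(g')<\infty$, and $g'_j\ge g_j-\epsilon$ on $F$. Take an $\eta$ attaining $\ell(g')$. Its infinite coordinates lie in $B$ and are positive, so $\eta\in\widehat S(U)$. $\square$

**Proposition 16 (Conformal approximation).** *Assume (7). For each $\xi\in\widehat S(U)$, there are $z^m\in S$ with $z^m\sqsubseteq\xi$ and $z^m\to\xi$.*

*Proof.* Assume $\xi\ge0$, and let $A$, $B$, and $d$ be as in Lemma 15. Fix a finite $F\subseteq A$ and $\epsilon>0$. Construct

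$$
\xi=\xi^0\ge\xi^1\ge\xi^2\ge\dots\ge0
$$

in $\widehat S(U)$ as follows. If $\xi^{r-1}_r$ is finite, set $\xi^r=\xi^{r-1}$. Otherwise, obtain $\xi^r$ by applying Lemma 15(b) to $\xi^{r-1}$, with $b=r$, the set $F$, and tolerance $\epsilon2^{-r}$.

The limit $x$ of this sequence belongs to $\widehat S$ and has finite coordinates. Thus $x\in S$, $0\le x\le\xi$, and $x_j\ge\xi_j-\epsilon$ on $F$. For $t\ge0$, the vector $x+td$ has the same three properties, and its coordinates in $B$ tend to $+\infty$ with $t$. Every neighborhood of $\xi$ therefore contains a $z\in S$ with $z\sqsubseteq\xi$. $\square$

**Theorem 17 (Prescribed directions of boundedness).** *Let $S$ be a closed subspace of $\mathbb R^{\mathbb N}$ and let $U\subseteq\mathbb N\times\{-1,1\}$. The following are equivalent:*

*(a) $V=W$ for every program over $S$ that satisfies H1, H2, and H3;*

*(b) $V_n\to V$ for every such program;*

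*(c) condition (7) holds.*

*If (7) fails, there is a linear program over $S$ that satisfies H1 and H2, has its variables bounded in all directions outside $U$, and has $V=0$ and $W=-1$.*

*Proof.* Proposition 2 shows that (b) implies (a).

Suppose (c) holds. Define

$$
f_j(t)\triangleq c_j(x^0_j+t)-\lambda^0_j(x^0_j+t)-\phi_j(\lambda^0_j).
$$

These functions are closed, convex, and nonnegative, and $\sum_jf_j(0)<\infty$. Moreover,

$$
V-\phi(\lambda^0)=\inf_{x\in S}\sum_jf_j(x_j),\qquad v_n\triangleq V_n-\phi(\lambda^0)=\inf_{x\in S}\sum_{j\le n}f_j(x_j).
$$

Let $v\triangleq\lim_nv_n$, which is finite. Extend each $f_j$ to $\pm\infty$ by its limits, which exist by convexity. The extension is lower semicontinuous on $[-\infty,+\infty]$.

Choose $x^n\in S$ with $\sum_{j\le n}f_j(x^n_j)\le v_n+1/n$, and let $\xi\in\widehat S$ be a subsequential limit. Lower semicontinuity and nonnegativity give $\sum_{j\le m}f_j(\xi_j)\le v$ for every $m$. Hence

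$$
\sum_jf_j(\xi_j)\le v.
$$

In particular, every $f_j(\xi_j)$ is finite, so H3 implies $\xi\in\widehat S(U)$.

Take $z^m$ from Proposition 16. The closed convex function $f_j$ is finite at $0$ and at $\xi_j$. On the closed interval between them, it is therefore continuous and bounded above by $f_j(0)+f_j(\xi_j)$. These bounds are summable. Dominated convergence gives

$$
V-\phi(\lambda^0)\le\lim_{m\to\infty}\sum_jf_j(z^m_j)=\sum_jf_j(\xi_j)\le v.
$$

Together with Proposition 2, this proves (b).

Now suppose (c) fails. There are $y\in S$ and $\tau\in\overline\Sigma$, carried by $U$, such that $\rho\triangleq\tau\circ\operatorname{sign}y\notin\Sigma$. By Lemma 3, there is an $i\in\operatorname{supp}\rho$ such that every $x\in S$ conforming to $\rho$ has $x_i=0$. If $\tau_i=0$, rescale $y$ by a positive number so that $y_i=\rho_i$.

Minimize $-\rho_ix_i$ over $x\in S$, subject to the following bounds:

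- $x_i$ lies between $0$ and $\rho_i$;
- $\tau_jx_j\ge0$, if $j\ne i$ and $\tau_j\ne0$;
- $x_j$ lies between $0$ and $y_j$, if $j\ne i$ and $\tau_j=0$.

The variables are bounded in all directions outside $U$, and H1–H3 hold with $x^0=\lambda^0=0$. Feasible vectors conform to $\rho$, so $V=0$. Also, $\phi(0)=-1$.

Suppose $\phi(\lambda)>-1$ for some $\lambda\in S^\perp$. All the functions $\phi_j$ are nonpositive, so $\phi_j(\lambda_j)>-1$ for every $j$. Since $\phi_i(\lambda_i)\le-1-\rho_i\lambda_i$, we obtain $\rho_i\lambda_i<0$. For $j\ne i$, finiteness of $\phi_j(\lambda_j)$ gives $\tau_j\lambda_j\le0$. Lemma 4, applied to $-\lambda$, shows that $\lambda$ vanishes on $\operatorname{supp}\tau$. In particular, $\tau_i=0$.

Bound $\phi_j(\lambda_j)$ from above by using $t=y_j$ when $\tau_j=0$, and $t=0$ otherwise. This yields

$$
\phi(\lambda)\le-1-\sum_j\lambda_jy_j=-1,
$$

a contradiction. Thus $W=-1$, and (a) fails. $\square$

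For $U=\emptyset$, condition (7) is automatic. This recovers the zero gap result in Proposition 19 of [6], without a sign assumption on the costs. The opposite extreme is the main result of this paper.

**Theorem 18 (Characterization).** *For a closed subspace $S$ of $\mathbb R^{\mathbb N}$, the following are equivalent:*

*(a) $V=W$ for every monotropic program over $S$ that satisfies H1 and H2;*

*(b) $V_n\to V$ for every such program;*

*(c) the set $\Sigma$ of sign vectors of $S$ is closed;*

*(d) $S$ has the painting property.*

*When these hold, the supremum in (D) can be restricted to $\lambda^0+S_0^\perp$ for every such program. When they fail, a linear program over $S$ satisfies H1 and H2 and has a duality gap.*

*Proof.* Take $U=\mathbb N\times\{-1,1\}$, so that H3 is vacuous. Condition (7) with $\sigma=0$ says that $\Sigma$ is closed. Conversely, suppose $\Sigma$ is closed, and write $\tau=\operatorname{sign}z$ and $\sigma=\operatorname{sign}y$ with $y,z\in S$. Then

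$$
\tau\circ\sigma=\lim_{n\to\infty}\operatorname{sign}(y+nz)\in\Sigma,
$$

so (7) holds. The assertions now follow from Theorem 17, Proposition 6, and (3). $\square$

In particular, if two closed subspaces have the same sign vectors, then statement (a) holds for both or for neither.

**Remark 19.** Neither H1 nor H2 can be dropped from Theorem 18.

For H1, let $S$ consist of the constant sequences, so that $\Sigma$ is finite. Take zero costs and the bounds $x_j\ge j$. Then $V=+\infty$. All the terms $\phi_j(\lambda_j)$ are finite only if $\lambda\le0$, and orthogonality then forces $\lambda=0$. Hence $W=0$.

For H2, take the subspace in Example 8. Minimize $s-t$ subject to $t-(1+1/k)s\le0$ for all $k$. Then $V=0$. A dual point of finite value would require numbers $\mu_k\ge0$ with $\sum_k\mu_k=1=\sum_k(1+1/k)\mu_k$. There are none, so $W=-\infty$.

## 6. Linear equality constraints and countably infinite linear programs

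Let $D=(d_{vj})$ be a matrix with countably many rows and with columns indexed by $\mathbb N$. Assume that $D$ is *row-finite*, meaning that each row has finitely many nonzero entries. Consider the pair

$$
(\mathrm{EQ})\qquad\inf\Big\{\sum_jc_j(x_j)\ \Big|\ Dx=b\Big\},
$$

$$
(\mathrm{D\text{-}EQ})\qquad\sup\Big\{b^{\mathsf T}\theta+\sum_j\phi_j\big((D^{\mathsf T}\theta)_j\big)\ \Big|\ \theta\text{ has finite support}\Big\}.
$$

**Corollary 20.** *For a row-finite matrix $D$, the following are equivalent:*

*(a) $\ker D$ has the painting property;*

*(b) (EQ) and (D-EQ) have equal values for every $b$ and all nonnegative closed proper convex costs for which (EQ) has a feasible solution of finite cost.*

*Proof.* The subspace $S\triangleq\ker D$ is closed. The space $\mathbb R^{\mathbb N}$ is the algebraic dual of the finitely supported sequences, so $S_0^\perp$ is exactly the linear span of the rows of $D$.

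Let $x^0$ be feasible for (EQ) with finite cost. Translation by $x^0$ turns (EQ) into a program over $S$ with costs $c_j(x^0_j+\cdot)$. It satisfies H1, and H2 with $\lambda^0=0$. Its dual objective at $\lambda=D^{\mathsf T}\theta$ is $\sum_j(\phi_j(\lambda_j)+\lambda_jx^0_j)$, which is the objective of (D-EQ). Thus (a) implies (b) by Theorem 18.

If (a) fails, take $b=0$ and the linear program constructed in the proof of Theorem 17. Adding one to its $i$th cost makes all costs nonnegative and preserves the gap. $\square$

For example, suppose $\ker D$ has the painting property and $c\ge0$. If the CILP on the left below has a feasible solution of finite cost, then

$$
\inf\{c^{\mathsf T}x\mid Dx=b,\ x\ge0\}=\sup\{b^{\mathsf T}\theta\mid D^{\mathsf T}\theta\le c,\ \theta\text{ has finite support}\}.
$$

No upper bounds on the variables and no transversality condition are assumed.

**Example 21.** Consider the stationary system

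$$
s_{t+1}=s_t+r_t,\qquad r_{t+1}=r_t,\qquad t\in\mathbb N.
$$

Its matrix has entries in $\{-1,0,1\}$, with at most three nonzero entries in each row and column. The signs $s_t>0$ and $r_t<0$ can be maintained over any finite horizon, but not forever. Hence $\Sigma$ is not closed. The proof of Theorem 17 shows that minimizing $r_1$, subject to $r_1\ge-1$ and to $s_t\ge0$ and $r_t\le0$ for all $t$, gives $V=0$ and $W=-1$.

## 7. Convex flow problems on infinite networks with gains

In a network with gains, sending $x_j$ units into an arc $j$ delivers $\gamma_jx_j$ units at its head. Gains represent, for instance, interest, spoilage, or exchange rates. The flow balance equations have the form $Dx=b$, with at most two nonzero entries in each column. The matrix is row-finite if every node has finite degree. No bounds on the gains or uniform bounds on the degrees are imposed below.

**Theorem 22.** *Let $D$ be row-finite, with at most two nonzero entries in each column. Then $\ker D$ has the painting property. Consequently, for nonnegative closed proper convex costs, (EQ) and (D-EQ) have equal values whenever (EQ) has a feasible solution of finite cost.*

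*Proof.* Let $\tau\in\overline\Sigma$ and $i\in\operatorname{supp}\tau$. Delete the columns with $\tau_j=0$, and negate those with $\tau_j=-1$. Every finite set of the equations $Dx=0$ then has a solution with $x\ge0$ and $x_i=1$. By Lemma 3 and Proposition 6, it suffices to find an $x\ge0$ with $Dx=0$ and $x_i>0$.

A *state* is a pair $(v,s)$, where $v$ is a row and $s\in\{-1,1\}$. It represents an imbalance of sign $s$ in row $v$. Column $j$ *serves* $(v,s)$ if $sd_{vj}<0$. If such a column has a second nonzero entry $d_{wj}$, draw an arc from $(v,s)$ to $(w,\operatorname{sign}d_{wj})$. Each state has finitely many outgoing arcs.

Call a state *open* if infinitely many states can be reached from it. By König's lemma, an open state $(v,s)$ starts an infinite path of distinct states. Assign positive amounts to the successive columns on this path. The first cancels a unit imbalance of sign $s$ in row $v$, and each later one cancels the imbalance created by its predecessor. Each column is used at most twice. This defines a vector $z^{v,s}\ge0$ such that $Dz^{v,s}$ equals $-s$ in row $v$ and zero elsewhere.

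Call the states $(v,\operatorname{sign}d_{vi})$ with $d_{vi}\ne0$ *initial*. Let $R$ consist of the initial states that are not open, together with all states reachable from them. The set $R$ is finite. Let $J$ be the finite set consisting of $i$ and all columns that serve a state in $R$. Consider the system

$$
y\ge0,\qquad\operatorname{supp}y\subseteq J,\qquad y_i=1,\qquad s(Dy)_v\le0\ \text{ for all }(v,s)\in R. \tag{8}
$$

This system is feasible. Indeed, take a nonnegative solution, with $x_i=1$, of the equations whose rows occur in $R$, and set its coordinates outside $J$ to zero. The discarded columns serve no state in $R$, so this cannot increase $s(Dx)_v$ for $(v,s)\in R$. Choose a solution $y$ of (8) that minimizes $\sum_jy_j$.

We claim that, if $(Dy)_v$ is nonzero with sign $q$, then $(v,q)$ is open. By (8), $(v,q)\notin R$. Choose $j$ with $y_j>0$ and $\operatorname{sign}d_{vj}=q$. This column serves no state $(w,s)\in R$ with $w\ne v$, since the resulting arc would put $(v,q)$ in $R$. The constraint for $(v,-q)$, if it is present in (8), is slack. If $j\ne i$, then $y_j$ could therefore be decreased, contrary to minimality. So $j=i$. Thus $(v,q)$ is an initial state outside $R$, and it is open.

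The vector $Dy$ has finite support. Hence

$$
x\triangleq y+\sum_{v:\,(Dy)_v\ne0}|(Dy)_v|\;z^{v,\operatorname{sign}(Dy)_v}
$$

is well-defined, and it satisfies $x\ge0$, $x_i\ge1$, and $Dx=0$. This proves the painting property. The last assertion follows from Corollary 20. $\square$

For ordinary networks, Theorem 22 removes two assumptions from the zero gap result in Section 7 of [6]: finite arc capacities, and summability of the costs at capacity. Example 21 shows that two nonzero entries per column cannot be replaced by three.
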